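# Absolute Expediency and Imitation of an Inferior Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is imitative if it revises only the probabilities of the strategies just played or sampled. It is absolutely expedient if it raises the expected payoff in every non-trivial decision problem and every population state. Morales (2002) characterised the rules with both properties when one individual is sampled. We ask whether such rules can find the best strategy when the population is fixed and plays badly. Suppose that expected payoffs are distinct and that all strategies have positive initial probability. With one observation per round they cannot, even with unlimited memory, unless the population plays one of the two best strategies. The same bound holds for monotone imitative rules with any number of observations. With two observations, we construct a memoryless, expedient, imitative rule which converges almost surely to the best strategy whenever the population plays at least two strategies, even the two worst. It succeeds with every population with which any expedient imitative rule does. Finally, allow memory and fix a known population state which omits at least two strategies. The worst-case time to reach a given small expected loss is then of order $d^{-2}$, where $d$ is a known lower bound on the spread of expected payoffs in the population.

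## 1 Introduction

Can someone who learns by imitation end up much better than the people he imitates? We study this question in the model of Morales (2002). A decision maker uses a mixed strategy. After each choice he sees the strategy and the payoff of one member of a population facing the same problem. His rule must be *imitative*: the probabilities of strategies which he has not just observed stay as they are. Morales shows that such a rule is *absolutely expedient* exactly when it transfers probability between the two observed strategies in proportion to their payoff difference, with the sampled payoff as an aspiration level. He also notes that expediency then coincides with *monotonicity*, the requirement that the probability of the best strategies rise in expectation.

These results concern a single round. We repeat the round against a fixed population and allow several observations. For this introduction, suppose that expected payoffs are distinct.

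Our first result is a lower bound. With one observation, a strategy which beats everything in the population never loses probability in expectation, even if it is far from optimal. The decision maker can therefore learn the best strategy only if the population plays the best or the second best. More observations do not help a monotone rule, and they do not help an expedient rule if everybody plays the same strategy. The resulting bound on the loss is exact.

Our main result is that this barrier disappears in all other cases. We construct an expedient imitative rule which uses two observations and no memory beyond the current mixed strategy. It learns the best strategy from any population in which two strategies are played, however poor they are. It does so by extrapolating its aspiration level beyond the two sampled payoffs. Thus the equivalence of expediency and monotonicity fails with two observations, and the failure can decide between zero long-run loss and almost the largest possible loss. We also determine the order of the learning time when memory is allowed. It is governed by the differences among the sampled strategies, even when the best strategy stands far above all of them.

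Börgers, Morales and Sarin (2004) showed that expediency is weaker than monotonicity in individual learning. There the distinction is not needed for convergence, since monotone rules such as that of Cross (1973) find the best strategy when their steps shrink suitably (Lamberton, Pagès and Tarrès (2004), Oyarzun and Ruf (2014)). Those rules are not imitative. Their convergence proofs use the fact that the probability of the best strategies is a submartingale. Our lower bound shows that an imitative rule must give up this property if it is to learn from every diverse population. Oyarzun and Ruf (2014) also treat imitation, but in a population all of whose members learn.

Schlag (1998, 1999) studies pure strategy imitation with one and two observations, again in an evolving population. He finds that with two observations the second most successful individual should sometimes be imitated. Morales (2005) proves that pure strategy imitation rules cannot guarantee optimality against a fixed population. Here the state is a mixed strategy, and the best strategy need never be sampled.

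Section 2 describes the model and Section 3 the two properties. Section 4 presents the results and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

The strategy set $S$ has $K\ge2$ elements, and $\delta_s$ denotes the unit vector of strategy $s$.

**Definition 1** *An* environment $E$ *consists of a probability space of states of Nature $e$ and a measurable payoff function $\pi(s,e)\in[0,1]$.*

We write $\pi_s$ for the expected payoff of $s$, $\pi$ for the vector of these numbers, $\pi^*$ for their maximum and $S^*$ for the set of maximisers. The environment is *non-trivial* if $S^*\neq S$.

The *population state* is a distribution $\theta\in\Delta(S)$ with support $P$. Put $\pi^P=\max_{t\in P}\pi_t$. The *spread* of the population is $\pi^P-\min_{t\in P}\pi_t$. The population is *diverse* if its spread is positive, and *homogeneous* otherwise.

In round $n=0,1,\dots$ the decision maker draws a strategy $s$ from his current state $\sigma_n\in\Delta(S)$ and receives a payoff $x$. He also observes $m\ge1$ individuals and their payoffs $y_1,\dots,y_m$. Their strategies $t_1,\dots,t_m$ are drawn independently from $\theta$. All these draws are independent of Nature, and Nature's draws are independent across rounds.

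Under the *Common Events Condition* one state of Nature determines all payoffs in a round. Under the *Independent Events Condition* each individual has his own draw. Every result below holds under either condition.

**Definition 2** *A* learning rule *at state $\sigma$ is a function $L:(S\times[0,1])^{m+1}\to\Delta(S)$ which gives the next state. A* procedure *assigns measurably to each history a learning rule at the current state. It is* memoryless *if this rule depends on the current state alone.*

We keep the three assumptions of Morales (2002).

**Assumption 1.** *The initial state has full support: $\mu_0:=\min_s\sigma_0(s)>0$.*

**Assumption 2.** *Every learning rule is continuous in payoffs.*

**Assumption 3.** *Every learning rule is imitative:*
$$L(s,x,t_1,y_1,\dots,t_m,y_m)(r)=\sigma(r)\quad\text{whenever } r\notin\{s,t_1,\dots,t_m\}.$$

The *loss* in round $n$ is $R_n=\pi^*-\sigma_n\cdot\pi$. A procedure *learns* in $(E,\theta)$ if $R_n\to0$ almost surely.

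## 3 Expediency and Monotonicity

Given a rule at $\sigma$, an environment and a population state, let $f(s)$ be the expected change in the probability of $s$. Put $f(S^*)=\sum_{s\in S^*}f(s)$ and $g=\sum_sf(s)\pi_s$.

**Definition 3** *A rule is* expedient *if $g>0$, and* monotone *if $f(S^*)>0$, in all non-trivial environments and all population states. The* weak *versions have $\ge$ in place of $>$. A procedure has one of these properties if every rule it uses does.*

Our lower bounds need only the weak versions, which also accommodate states without full support. The procedures which we construct are strictly expedient and preserve full support.

For $m=1$ and $\sigma$ with full support, Morales (2002, Propositions 1 and 2 and Theorem 1) shows that the expedient imitative rules are the rules of the form
$$L(s,x,t,y)=\sigma+\mathcal B(s,t)(x-y)(\delta_s-\delta_t),\qquad \mathcal B(s,t)>0. \tag{1}$$
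For these rules
$$f(s)=\sum_{t\ne s}(\pi_s-\pi_t)\big[\sigma(s)\theta(t)\mathcal B(s,t)+\sigma(t)\theta(s)\mathcal B(t,s)\big], \tag{2}$$
so they are also monotone.

## 4 Imitative Rules in the Long Run

We begin with what imitation cannot do. Define
$$T=\{s\notin P:\ \pi^P\le\pi_s<\pi^*\},\qquad \Lambda=\sum_{s\in T}\sigma_0(s)(\pi^*-\pi_s).$$
The strategies in $T$ are suboptimal and are not played in the population, but nothing played there beats them.

**Theorem 1** *Fix $(E,\theta)$ and an imitative procedure. Suppose that one of the following holds:*

*(a) the procedure is weakly expedient and $m=1$;*

*(b) the procedure is weakly monotone;*

*(c) the procedure is weakly expedient and the population is homogeneous.*

*Then $\sigma_n(s)$ is a submartingale for each $s\in T$, and $\mathbf E R_n\ge\Lambda$ for every $n$.*

For the rules (1), part (a) can be read off equation (2). The general reason is that the probability of $s\in T$ changes only when $s$ is played. In such a round nothing reveals that a better strategy exists, and the rule must behave well even if $s$ is the best.

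The bound cannot be raised for any environment, population or initial state.

**Proposition 1** *For every $(E,\theta)$ and $\varepsilon>0$ there is an expedient and monotone imitative procedure with $m=1$, designed for $(E,\theta)$, such that $\mathbf ER_n\le\Lambda+\varepsilon$ for all large $n$.*

The loss $\Lambda$ can be nearly total. Let $K\geq4$ and let $\sigma_0$ be uniform. Give one strategy the expected payoff $1$ and the others distinct expected payoffs in $[0,1/K]$. If the population plays the two worst strategies, then $\Lambda\ge1-4/K$. The rule which we now construct has zero long-run loss in this example.

Let $m=2$. For a state $\sigma$ with full support put
$$\mu=\min_r\sigma(r),\qquad h_r=\frac{\mu}{\sigma(r)}\in(0,1].$$
Thus $h_r$ measures how rarely the decision maker uses $r$. Suppose that he plays $s$, samples $t$ and $u$, and sees the payoffs $x,y,z$ respectively. Define
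$$v=(h_t-h_u)\delta_s+(h_u-h_s)\delta_t+(h_s-h_t)\delta_u,$$
$$D=(h_t-h_u)x+(h_u-h_s)y+(h_s-h_t)z.$$
Note that $v=0$ unless $s,t,u$ are distinct.

We also need some weights. Assign the disjoint *bands* $[8^{-j}/4,\,8^{-j}]$, $j\ge1$, to the strategies in rotation. Choose continuous functions $\phi_s$ on $(0,1]$ with $q\le\phi_s(q)\le1$, such that $\phi_s(q)=1$ on the bands assigned to $s$ and $\phi_s(q)=q$ on all other bands. Linear interpolation provides such functions.

**Definition 4** *The* extrapolation rule *is*
$$L^*(s,x,t,y,u,z)=\sigma+\mu^5Dv+\mu^7\phi_s(\sigma(t))(x-y)(\delta_s-\delta_t). \tag{3}$$

The last term is proportional imitation, as in (1). To interpret the middle term, suppose that $s,t,u$ are distinct and $h_t\ne h_u$. It then changes the probability of $s$ by $\mu^5(h_t-h_u)^2(x-a)$, where
$$a=\frac{(h_s-h_u)y+(h_t-h_s)z}{h_t-h_u}.$$
The aspiration level $a$ is found by drawing the line through $(h_t,y)$ and $(h_u,z)$ and evaluating it at $h_s$. It can exceed both sampled payoffs.

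For instance, let the probabilities of $s,t,u$ be in the ratio $6:3:2$. Then $a=2y-z$, and the middle term is a positive multiple of $(x-2y+z)(1,-2,1)$. With sure payoffs $(0.5,\,0.4,\,0.1)$ it takes probability away from $s$, although $s$ beat both sampled strategies. The expected payoff still rises, because probability also moves from $u$ to $t$.

We can now state the main result.

**Theorem 2** *The memoryless procedure which uses $L^*$ in every round has the following properties.*

*(a) It is imitative and expedient, and it preserves full support.*

*(b) It learns in every $(E,\theta)$ in which the population is diverse.*

*(c) Suppose that everybody plays $t$ and that $\pi_s\ne\pi_t$ for all $s\neq t$. Then $\sigma_n$ converges almost surely. The limit is $\delta_t$ if $t$ is optimal. Otherwise it is supported on the strategies better than $t$.*

The intuition for (b) is as follows. The example above uses up the probability of the worst observed strategy, and this must not run out before the work is done. The direction $v$ is chosen so that, to first order, the product $\prod_r\sigma(r)$ does not change. The middle term of (3) therefore climbs the expected payoff along a level surface of this product. In a diverse population it comes to rest only when all the points $(\pi_r,h_r)$ lie on one line. Close to the boundary of the simplex, this forces the expected payoff to be nearly maximal or nearly minimal. The last term of (3) is weak enough to leave time for the climb, and strong enough to rule out convergence to the minimum. The weights $\phi_s$ are needed only for (c).

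Two ingredients are classical. The vector $v$ is proportional to the rock-paper-scissors replicator field, which conserves the product of the probabilities (Hofbauer and Sigmund (1998)). The payoff maximisers on the level surfaces form the central path of the logarithmic barrier method (Fiacco and McCormick (1968)).

Theorems 1 and 2 together identify the populations from which an expedient imitator can learn.

**Corollary 1** *Suppose that all expected payoffs are distinct. The following are equivalent:*

*(i) some weakly expedient imitative procedure, with some number of observations, learns in $(E,\theta)$;*

*(ii) the extrapolation rule learns in $(E,\theta)$;*

*(iii) the population plays at least two strategies, or its only strategy is the best or the second best.*

*By contrast, a weakly expedient imitative procedure with $m=1$, or a weakly monotone one with any $m$, learns only if the population plays one of the two best strategies.*

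**Remark 1** *For $K\ge4$, Corollary 1 implies that $L^*$ is not weakly monotone at some state. No expedient imitative procedure with property (b) of Theorem 2 can be weakly monotone.*

**Remark 2** *The proof of Theorem 2(b) allows the population state to change with the history, provided that the variance of $\pi_t$ under the current state stays above a positive constant.*

The extrapolation rule takes very small steps, and we claim no rate for it. Our last result gives the best order of the learning time when memory is allowed.

Fix $m\ge2$, $\sigma_0$, a tolerance $0<\varepsilon\le\mu_0/8$, and a population state $\theta$ with $|P|\ge2$ and $|S\setminus P|\ge2$. Let $N(d)$ be the least $n$ for which some expedient imitative procedure achieves $\mathbf ER_n\le\varepsilon$ in every environment in which the spread is at least $d$. The procedure may depend on $d$ and on the data just fixed. It must still be expedient in all environments and population states.

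**Theorem 3** *There is a constant $C$, independent of $d$, such that for $0<d\le1/4$,*
$$\frac{\mu_0^2}{8(m+1)\,d^2}\le N(d)\le\frac{C}{d^2}.$$
*The lower bound also holds for weakly expedient procedures, and for environments in which the best strategy beats every other by at least $1/4$.*

Thus the decision maker may see very quickly which strategy is best and still be unable to adopt it. He has to wait until the sampled strategies can be told apart from one another.

## 5 Conclusion

With one observation, an expedient imitator must keep, in expectation, the probability of every strategy which beats his population. With two, he can learn the optimum from any diverse population, using no memory and revising only the probabilities of what he has just seen. The gain is available only to rules which are not monotone.

The two kinds of rule also differ in a way that can be looked for in experiments. Under (1), a subject never reduces the probability of a strategy that has just beaten his whole sample. Under (3) he sometimes does. Whether a memoryless rule can attain the learning time of Theorem 3 remains open.

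## 6 Appendix

We write $\mathbf E_n$ for expectation given the history before round $n$, and $\|\cdot\|$ for the maximum norm. A subscript $n$ on $\mu$, $f$, $g$ and similar quantities refers to round $n$.

**Proof of Theorem 1.** Fix a history, the rule $L$ used after it, and $s\in T$. Since $s$ is never sampled, Assumption 3 gives
$$f(s)=\sigma(s)\,\mathbf E\big[L(s,x,t_1,y_1,\dots,t_m,y_m)(s)-\sigma(s)\big],$$
where the expectation is conditional on $s$ being played. This does not depend on the payoffs of strategies outside $P\cup\{s\}$.

For $0<\eta<1$ define an environment $E^\eta$ as follows. Strategies in $P$ keep their payoffs, strategy $s$ pays $(1-\eta)\pi(s,e)+\eta$, and every other strategy pays $\pi^P$ for sure. As $\pi^P\le\pi_s<1$, strategy $s$ is the only optimal one in $E^\eta$. By Assumption 2 and bounded convergence, $f^\eta(s)\to f(s)$ as $\eta\to0$.

In case (b), weak monotonicity gives $f^\eta(s)\ge0$. In case (c), all strategies other than $s$ have expected payoff $\pi^P$ in $E^\eta$. Hence
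$$0\le g^\eta=f^\eta(s)(\pi^\eta_s-\pi^P),$$
and again $f^\eta(s)\geq0$. In both cases $f(s)\ge0$.

In case (a), $f(s)$ is the $\theta$-average of its values in the populations $\delta_t$, $t\in P$. Each of these is homogeneous, and case (c) applies to it. So $f(s)\ge0$ here too.

Thus $\mathbf E\sigma_n(s)\ge\sigma_0(s)$ for all $s\in T$, which implies $\mathbf ER_n\ge\Lambda$. ■

Proposition 1 and Theorem 3 use the following estimate.

**Lemma 1** *Let $0<3\eta<\gamma$, and suppose that all coordinates on the segment from $\sigma_0$ to $\sigma_0+w$ are at least $2\gamma$. Let $X_0,\dots,X_n$ be an adapted process in $\mathbb R^K$ with $\|X_0-\sigma_0\|\le\eta$. Suppose that, until some coordinate falls below $\gamma$, each increment has norm at most $M/n$ and conditional mean within $\eta/n$ of $w/n$. Then $\|X_n-\sigma_0-w\|\le3\eta$ with probability at least $1-KM^2/(n\eta^2)$.*

**Proof.** Stop the process when a coordinate first falls below $\gamma$, and subtract from each increment its conditional mean. Each coordinate of the resulting martingale has second moment at most $M^2/n$. By Doob's inequality, the martingale stays within $\eta$ of zero with the stated probability. On that event $\|X_k-\sigma_0-kw/n\|\le3\eta$ up to and including the stopping date. Since $3\eta<\gamma$, stopping does not occur. ■

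**Proof of Proposition 1.** Assume $\varepsilon<1$. Choose $t^*\in P$ with $\pi_{t^*}=\pi^P$, and choose $b\in S^*$, with $b=t^*$ if $t^*$ is optimal. Put
$$w=(1-\varepsilon/2)\sum_{s\notin T\cup S^*}\sigma_0(s)(\delta_b-\delta_s).$$
The loss at $\sigma_0+w$ is at most $\Lambda+\varepsilon/2$. All coordinates on the segment from $\sigma_0$ to $\sigma_0+w$ are at least $2\gamma$, where $\gamma=\varepsilon\mu_0/4$.

Each $s$ in the sum either belongs to $P$ or is worse than $t^*$. In the second case write $\delta_b-\delta_s=(\delta_b-\delta_{t^*})+(\delta_{t^*}-\delta_s)$. It follows that
$$w=\sum_{s\in S,\,t\in P}\alpha_{st}(\pi_s-\pi_t)(\delta_s-\delta_t)\quad\text{with all }\alpha_{st}\ge0.$$

Use rule (1) with
$$\mathcal B(s,t)=\frac{\mu}{n^2}+\frac{\alpha_{st}}{n\,\sigma(s)\theta(t)}.$$
Omit the second summand when $t\notin P$, after $n$ rounds, and once $\mu$ has fallen below $\gamma$. For large $n$ these rules preserve full support, and they are expedient and monotone by (2). While the second summand is in use, increments are $O(1/n)$ and have conditional mean $w/n+O(1/n^2)$. Lemma 1, with $\eta$ small and then $n$ large, gives $\mathbf ER_n\le\Lambda+\varepsilon$. By expediency the expected loss does not rise afterwards. ■

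Theorem 2 needs two more lemmas. The first uses the fact that a square integrable martingale converges almost surely on the event that its conditional variances are summable (Williams (1991), Chapter 12).

**Lemma 2** *Let $Z_n>0$ be adapted and put $\zeta_n=Z_{n+1}/Z_n-1$. Suppose that $|\zeta_n|\le c_n\le1/2$, where $c_n$ is determined before round $n$ and $\sum c_n^2<\infty$ almost surely. Then*
$$\log Z_n-\sum_{k<n}\mathbf E_k\zeta_k$$
*converges almost surely to a finite limit.*

**Proof.** We have $|\log(1+\zeta_k)-\zeta_k|\le c_k^2$. The martingale $\sum_k(\zeta_k-\mathbf E_k\zeta_k)$ has conditional variances at most $c_k^2$, so it converges. ■

For a state $\sigma$ with full support, put
$$R=\pi^*-\sigma\cdot\pi,\qquad U=\sigma\cdot\pi-\min_r\pi_r,\qquad \rho=\inf_\ell\max_r|h_r-\ell(\pi_r)|,$$
where $\ell$ ranges over the affine functions on $\mathbb R$.

**Lemma 3** $K\mu+2\rho\ge\tfrac12\min\{R,U\}$.

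**Proof.** Take any affine $\ell$, with slope $B$ and maximal error $\rho'$, and put $\tau=K\mu+2\rho'$. The largest $h_r$ equals $1$, the smallest is at most $K\mu$, and expected payoffs lie in $[0,1]$. Hence $|B|\ge1-\tau$.

Suppose that $B\le0$, and let $b$ be optimal. For every $r$,
$$h_r\ge h_b-2\rho'+|B|(\pi^*-\pi_r).$$
Average with the weights $\sigma(r)$. Since $\sum_r\sigma(r)h_r=K\mu$ and $h_b>0$, we obtain $\tau\ge|B|R$. If $B>0$, the same argument with a worst strategy gives $\tau\ge|B|U$.

Either $\tau\ge1/2$ or $|B|\ge1/2$. In both cases $\tau\ge\frac12\min\{R,U\}$. Now take the infimum over $\ell$. ■

**Proof of Theorem 2.**

*Part (a).* Write $\xi=L^*-\sigma$. The three coefficients which define $v$ and $D$ sum to zero, and their absolute values sum to at most $2$. Therefore $|D|\le1$ and $\|v\|\le1$. As $\mu\le1/2$,
$$\frac{|\xi(r)|}{\sigma(r)}\le2\mu^4\le\frac18,\qquad \sum_r|\xi(r)|\le4\mu^5. \tag{4}$$
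The coordinates of $\xi$ sum to zero and vanish outside $\{s,t,u\}$. So $L^*$ is an imitative rule and preserves full support. It is affine, hence continuous, in payoffs.

Write $v_{stu}$ for $v$. Given $(s,t,u)$, the mean of $D$ is $v_{stu}\cdot\pi$ under either events condition. Hence
$$g=\mu^5\sum_{s,t,u}\sigma(s)\theta(t)\theta(u)(v_{stu}\cdot\pi)^2+\mu^7\sum_{s,t}\sigma(s)\theta(t)\phi_s(\sigma(t))(\pi_s-\pi_t)^2. \tag{5}$$
In a non-trivial environment every $t\in P$ has some $s$ with $\pi_s\ne\pi_t$. Thus $g>0$, which proves (a).

It follows that $\sigma_n\cdot\pi$ is a bounded submartingale. So $R_n$ and $U_n$ converge almost surely. Moreover $\mathbf E\sum_ng_n\le1$, and therefore
$$\sum_ng_n<\infty\quad\text{almost surely.} \tag{6}$$

*Part (b).* Let $V>0$ be the variance of $\pi_t$ when $t$ is drawn from $\theta$. We proceed in three steps.

*Step 1: a lower bound on the gain.* Suppose that $\pi_t\ne\pi_u$, and let $\ell$ be the line through $(\pi_t,h_t)$ and $(\pi_u,h_u)$. Then
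$$v_{stu}\cdot\pi=(\pi_u-\pi_t)\big(h_s-\ell(\pi_s)\big).$$
For some $s$ the last factor is at least $\rho$ in absolute value, and this $s$ has $\sigma(s)\ge\mu$. Also $\sum_{t,u}\theta(t)\theta(u)(\pi_t-\pi_u)^2=2V$. So the first term of (5) is at least $2V\mu^6\rho^2$.

For the second term, note that $\phi_s(\sigma(t))\ge\mu$ and that $\sum_t\theta(t)(\pi_s-\pi_t)^2\ge V$ for each $s$. Altogether
$$g\ge V(2\mu^6\rho^2+\mu^8).$$
By (6), almost surely
$$\sum_n\mu_n^6\rho_n^2<\infty,\qquad\sum_n\mu_n^8<\infty. \tag{7}$$
In particular $\mu_n\to0$.

*Step 2: the expected payoff tends to its maximum or its minimum.* Let $H_n=-\sum_r\log\sigma_n(r)$. Direct expansion gives $v\cdot h=0$, that is, $\sum_rv(r)/\sigma(r)=0$. Only the last term of (3) therefore contributes to $\sum_r\xi(r)/\sigma(r)$, and its contribution is at most $\mu^6$ in absolute value. Use (4) and the inequality $-\log(1+q)\le-q+q^2$ for $|q|\le1/2$. On every path,
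$$H_{n+1}-H_n\le\mu_n^6+16\mu_n^8\le5\mu_n^6.$$

Since $H_n\ge-\log\mu_n\to\infty$, we must have $\sum_n\mu_n^6=\infty$. The first part of (7) now gives $\liminf\rho_n=0$. By Lemma 3, $\liminf\min\{R_n,U_n\}=0$. Both sequences converge, so almost surely one of them tends to zero.

*Step 3: it does not tend to its minimum.* The environment is non-trivial, so $U_n>0$. As $U_n$ is a non-negative linear combination of the coordinates of $\sigma_n$, (4) gives
$$|U_{n+1}/U_n-1|\le2\mu_n^4.$$
By the second part of (7), Lemma 2 applies to $U_n$. The conditional means in that lemma are $g_n/U_n\ge0$. Hence $\log U_n$ is almost surely bounded below, and Step 2 implies $R_n\to0$.

*Part (c).* Both sampled strategies are $t$, so $v=0$. Each coordinate changes by a fraction at most $\mu^6$, and
$$f(s)=\sigma(s)\mu^7\phi_s(\sigma(t))(\pi_s-\pi_t)\qquad(s\ne t). \tag{8}$$
Each $\sigma_n(s)$ with $s\ne t$ is thus a bounded submartingale or supermartingale. So $\sigma_n$ converges almost surely, say to $\sigma_\infty$.

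By (5), $g$ is at least a positive constant times $\mu^9$. Then (6) gives $\sum\mu_n^9<\infty$. Hence $\mu_n\to0$, and Lemma 2 applies to every coordinate with $c_n=\mu_n^6$. Fix a path on which all these conclusions hold.

For $s\ne t$ put $A_s=\sum_n\mu_n^7\phi_s(\sigma_n(t))$. Lemma 2, equation (8) and the bound $\log\sigma_n(s)\le0$ show that
$$\sigma_\infty(s)>0\iff A_s<\infty,\qquad\text{and}\qquad A_s<\infty\ \text{ whenever }\pi_s>\pi_t. \tag{9}$$

Suppose first that $\sigma_\infty(t)>0$. The weights $\phi_s(\sigma_n(t))$ are then bounded away from zero, so the sums $A_s$ are all finite or all infinite. They are not all finite, because $\mu_n\to0$. By (9), $\sigma_\infty=\delta_t$ and $t$ is optimal.

Suppose next that $\sigma_\infty(t)=0$. We show that $\sigma_\infty(r)=0$ for every $r$ worse than $t$. Assume that this fails for some $r$. Whenever $\sigma_n(t)$ lies in a band assigned to $r$, (8) gives
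$$f_n(t)\ge\mu_n^7\big[\sigma_n(r)(\pi_t-\pi_r)-\sigma_n(t)\big],$$
and the right side is positive for all large $n$.

Take such a band $[q/4,q]$ with $q$ small. Let $i-1$ be the last date at which $\sigma_n(t)>q$, and let $j$ be the first date after $i$ at which $\sigma_n(t)<q/4$. By (4), $\sigma_i(t)\ge7q/8$. At the dates $i,\dots,j-1$ the value of $\sigma_n(t)$ lies in the band, so $f_n(t)>0$. Consequently
$$\log\sigma_j(t)-\log\sigma_i(t)-\sum_{n=i}^{j-1}\frac{f_n(t)}{\sigma_n(t)}\le\log\frac27.$$
As $q\to0$ we have $i\to\infty$. This contradicts the convergence in Lemma 2.

So in the second case $\sigma_\infty$ is supported on the strategies better than $t$. This cannot happen if $t$ is optimal. The two cases together prove (c). ■

**Proof of Corollary 1.** Theorem 2(a) shows that (ii) implies (i), and Theorem 2(b) and (c) show that (iii) implies (ii). If (iii) fails, the population is homogeneous and the second best strategy belongs to $T$. Theorem 1(c) then gives $\mathbf ER_n\ge\Lambda>0$, so (i) fails by bounded convergence. The last assertion follows in the same way from Theorem 1(a) and (b). ■

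**Proof of Theorem 3.**

*Lower bound.* We use the standard comparison of two nearby environments (Tsybakov (2009), Chapter 2). Choose distinct $b,s\notin P$ and some $t\in P$. In the environment $E_d$, a state of Nature is a vector of independent Bernoulli payoffs. Their means are $1$ for $b$, $3/4$ for $s$, $1/2+d$ for $t$, and $1/2$ for all other strategies. The spread is $d$, and $b$ leads by $1/4$.

In $E_0$ the population is homogeneous and $s\in T$. By Theorem 1(c), the expectation of $\sigma_n(s)$ in $E_0$ is at least $\mu_0$.

The history of $n$ rounds is a function of at most $(m+1)n$ independent states of Nature and of randomisation which does not depend on the environment. The relative entropy of one state in $E_d$ with respect to $E_0$ is at most $4d^2$. Pinsker's inequality bounds total variation by the square root of half the relative entropy. The two laws of the history are therefore within $d\sqrt{2(m+1)n}$ in total variation. In $E_d$ it follows that
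$$\mathbf ER_n\ge\tfrac14\Big(\mu_0-d\sqrt{2(m+1)n}\Big).$$
If this is at most $\varepsilon\le\mu_0/8$, then $n\ge\mu_0^2/(8(m+1)d^2)$.

*Upper bound.* Only the first two observations are used. Put $\gamma=\varepsilon\mu_0/8$ and $\eta=\varepsilon\mu_0/(32K)$. We choose $\kappa\in(0,\eta]$ below, then a large constant $A$, both independent of $d$. Set $n=\lceil A/d^2\rceil$.

In every round the procedure includes a *background term*: the adjustment in (1) for the first observation, with $\mathcal B=\mu/n^2$. This term contributes strictly positively to $g$ in every non-trivial environment and every population state.

*Step 1: estimation.* For $n$ rounds use only the background term. The state stays within $1/n$ of $\sigma_0$, and its coordinates stay above $\mu_0/2$. Let $s_k$ and $x_k$ be the decision maker's own strategy and payoff in round $k$. Let $\hat\pi_s$ be
$$\frac1n\sum_{k<n}\frac{x_k\mathbf 1\{s_k=s\}}{\sigma_k(s)},$$
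truncated to $[0,1]$. Before truncation, the error is an average of martingale differences. The mean square error is thus at most $2/(n\mu_0)$. By Chebyshev's inequality, the event $G=\{\|\hat\pi-\pi\|\le\kappa d\}$ fails with probability at most $2K/(A\mu_0\kappa^2)$.

Let $t$ maximise and $u$ minimise $\hat\pi$ on $P$. Continue with the background term alone in either of two cases:

- $\hat\pi_t-\hat\pi_u<d/2$. This does not occur on $G$.
- $\max\hat\pi-\min\hat\pi<\varepsilon/4$. On $G$, every state then has loss at most $\varepsilon/2$.

Otherwise proceed as follows.

*Step 2: decomposition of the desired move.* Let $b$ maximise $\hat\pi$ on $S$, and choose $r$ with $|\hat\pi_r-\hat\pi_t|\ge\varepsilon/8$. Put
$$w=(1-\varepsilon/4)(\delta_b-\sigma_0),\qquad \alpha=\frac{w\cdot\hat\pi}{(\hat\pi_r-\hat\pi_t)^2}\in[0,64/\varepsilon^2].$$
The vector $w'=w-\alpha(\hat\pi_r-\hat\pi_t)(\delta_r-\delta_t)$ is orthogonal to $(1,\dots,1)$ and to $\hat\pi$. For $s\ne t,u$ define
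$$J_s(x,y,z)=(y-z)\delta_s+(z-x)\delta_t+(x-y)\delta_u,\qquad\beta_s=\frac{w'(s)}{\hat\pi_t-\hat\pi_u}.$$
Then
$$w'=\sum_{s\ne t,u}\beta_sJ_s(\hat\pi_s,\hat\pi_t,\hat\pi_u). \tag{10}$$
Indeed, the difference of the two sides is supported on $\{t,u\}$ and is orthogonal to $(1,\dots,1)$ and $\hat\pi$. It vanishes because $\hat\pi_t\neq\hat\pi_u$. Note that $|\beta_s|\le2(1+64/\varepsilon^2)/d$.

*Step 3: steering.* For the next $n$ rounds, or until $\mu$ falls below $\gamma$, add two terms to the background term. When the decision maker plays $s\ne t,u$ and samples $t$ and then $u$, add
$$\frac{\beta_s\,J_s(x,y,z)}{n\,\sigma(s)\theta(t)\theta(u)}.$$
When he plays $r$ and first samples $t$, add
$$\frac{\alpha\,(x-y)(\delta_r-\delta_t)}{n\,\sigma(r)\theta(t)}.$$

The whole increment has norm at most $C_0/(nd)\le C_0/A$, with $C_0$ independent of $d$ and $A$. For large $A$ the rules are therefore imitative and preserve full support.

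They are also expedient. In any environment $J_s(\pi_s,\pi_t,\pi_u)\cdot\pi=0$, so the first added term contributes nothing to $g$, whatever the actual population state. The second contributes a non-negative amount, and the background term a positive one.

Now let the population state be $\theta$, and condition on a history of the first $n$ rounds in $G$. By (10) and the bounds on $\alpha$ and $\beta_s$, the conditional mean of each increment is within $C_1\kappa/n+1/n^2$ of $w/n$. Here $C_1\geq1$ depends only on $K$ and $\varepsilon$. Choose $\kappa=\eta/(2C_1)$ and $A\ge2/\eta$.

All coordinates on the segment from $\sigma_0$ to $\sigma_0+w$ are at least $2\gamma$. So Lemma 1 applies with $M=C_0/d$. Except with conditional probability $KC_0^2/(A\eta^2)$, we have $\|\sigma_{2n}-\sigma_0-w\|\le3\eta$, and hence
$$R_{2n}\le\varepsilon/4+2\kappa d+3K\eta\le\varepsilon/2.$$

Finally, take $A$ so large that the two failure probabilities sum to at most $\varepsilon/2$. Then $\mathbf ER_{2n}\le\varepsilon$, and $N(d)\le2\lceil A/d^2\rceil$. ■
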